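\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.96truecm]{geometry}

\def\eps{\varepsilon}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\M{\mathcal{M}}
\def\V{\mathcal{V}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}

\title[Optimal shapes and potentials with random data]{Optimal shapes and potentials for problems with random data: a threshold in dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We minimize the expected value of $\int gu\,dx$, where $u$ solves the Dirichlet problem with right-hand side $f$ in a variable domain and the pair $(f,g)$ is random. Nothing is assumed on the signs of the data or on their correlation. We prove that an optimal domain exists for every law of the data if and only if the dimension is at most three. In dimensions two and three, existence holds for every continuous linear or concave functional of the resolvent, with no monotonicity, and a corresponding result holds for Schr\"odinger potentials. From dimension four on, every capacitary measure is the unique relaxed minimizer of some linear cost, and finitely many bounded data are enough to prevent existence.
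\end{abstract}

\maketitle

\noindent\textbf{Keywords:} shape optimization, optimal potentials, capacitary measures, stochastic optimization, second order conditions, critical dimension

\medskip\noindent\textbf{2020 Mathematics Subject Classification:} 49Q10, 49J45, 49J55, 35J10, 35J25

\section{Introduction and statement of the problem}\label{sintro}

The subject of this paper is the optimization problem
\begin{equation}\label{minpb}
\min\big\{J(\O)\ :\ \O\in\A\big\},\qquad J(\O)=\int\Big(\int_D g\,R_\O f\,dx\Big)\,dP(f,g).
\end{equation}
The design region $D$ is a nonempty bounded open subset of $\R^d$, $d\ge2$, the state $u=R_\O f$ is the solution of $-\Delta u=f$ in $H^1_0(\O)$, and, for a given $m>0$,
$$\A=\big\{\O\subset D\ :\ \O\text{ quasi-open},\ |\O|\le m\big\}.$$
The data are distributed according to a Borel probability $P$ on $L^2(D)\times L^2(D)$, of which we only require that
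\begin{equation}\label{moment}
\int\|f\|_{L^2}\|g\|_{L^2}\,dP(f,g)<+\infty.
\end{equation}
We also consider the same cost when the state equation is $-\Delta u+Vu=f$ and the control is a potential in the class
$$\V=\Big\{V:D\to[0,+\infty]\text{ measurable}\ :\ \int_D\Psi(V)\,dx\le1\Big\}.$$

Minimizing sequences of Dirichlet shape optimization problems may develop many small holes and converge to a capacitary measure \cite{dmmo87}. In that case there may be no optimal domain \cite{bdm91}. The theorem of Buttazzo and Dal Maso \cite{bdm93} gives existence when the cost is decreasing with respect to inclusion, and its analogue for potentials is in \cite{bgrv14}.

Linear costs are a notable case in which monotonicity can be dispensed with. Buttazzo and Velichkov \cite{buve18} solved \eqref{minpb} in every dimension when $P$ is a Dirac mass. Buttazzo, Maestre and Velichkov \cite{bmv18} obtained an optimal potential for a single pair of data, one of which has constant sign. Both papers are motivated by uncertainty in the data, and \cite{bmv18} singles out linearity as the reason for existence. The uncertainty they allow, however, is in $f$ alone, so that the problem reduces to a deterministic one on replacing $f$ by its mean. Later results for one state equation can be found in \cite{bmv21} and in the survey \cite{bcm26}, and a worst case problem is solved in \cite{bebuve}. Costs that depend on the correlations of the data are studied in \cite{ddh15} from the point of view of shape derivatives and numerical methods.

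For correlated data no reduction to a single pair is possible. Indeed, the costs in \eqref{minpb} are \emph{all} the continuous linear functionals of the compact operator $R_\O$. Problem \eqref{minpb} thus asks whether linearity by itself produces optimal domains. We show that the answer depends on the dimension.
\begin{itemize}
\item If $d\le3$, problem \eqref{minpb} always has a solution: the set of finiteness of any relaxed solution is an optimal domain. The relaxed problem for potentials always has a solution consisting of an admissible potential on a quasi-open set (Theorem \ref{main}).
\item If $d\ge4$, every capacitary measure is the unique relaxed minimizer of a cost of the form \eqref{minpb} (Theorem \ref{exposed}). For every $D$ and $m$ there is a law $P$, carried by $d+3$ pairs of bounded functions, for which \eqref{minpb} has no solution (Theorem \ref{finite}).
\end{itemize}

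Let us indicate where the dimension comes from. As in \cite{buve18}, we compare a relaxed solution $\mu$ with the measures $(1+\theta)\mu$. Let $k(x,y)$ be the symmetrized expectation of $R_\mu f(x)\,R_\mu g(y)$. The first variation gives $k(x,x)=0$ for $\mu$-a.e.\ $x$. For a single pair this means that one of two factors vanishes, which is enough to conclude, but in general the terms may cancel. The second variation is the quadratic form with kernel $k(x,y)G_\mu(x,y)$, where $G_\mu$ is the Green function. For smooth states this kernel has size $|x-y|^{4-d}$. When $d\le3$ it is therefore positive semidefinite and tends to zero on the diagonal, so it must vanish identically. We make this rigorous for arbitrary capacitary measures and $L^2$ data, and we show that the variations of all higher orders vanish too. When $d\ge4$, on the contrary, the kernel $|x-y|^2G_\mu(x,y)$ leads to a sum of squares for every $\mu$.

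Second variations have been used to exclude intermediate values of bounded controls in \cite{mnp22,mp21}, by means of oscillating perturbations and for monotone criteria. The algebra behind our counterexamples, namely multiplication of a state by the coordinate functions, goes back to the eigenvalue inequalities of Payne, P\'olya and Weinberger \cite{ppw56}.

Section \ref{sexist} contains the existence theorem and Section \ref{snon} the counterexamples. Section \ref{snonlin} treats two classes of nonlinear costs: concave functionals of the resolvent when $d\le3$, and arbitrary lower semicontinuous functions of finitely many linear observations of one state when $d\ge2$. We do not address the regularity of the optimal sets.

\section{Existence of optimal shapes and potentials}\label{sexist}

\subsection{The relaxed problems}
Functions on $D$ are extended by zero, and $\|\cdot\|$ is the norm of $L^2(D)$. Sobolev functions are identified with Borel quasi-continuous representatives, so inequalities between them that hold a.e.\ also hold quasi everywhere (q.e.).

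A capacitary measure is a nonnegative Borel measure $\mu$ on $D$, possibly infinite, that vanishes on sets of zero capacity. We set
$$H_\mu=H^1_0(D)\cap L^2(\mu),\qquad a_\mu(u,\phi)=\int_D\nabla u\cdot\nabla\phi\,dx+\int_Du\phi\,d\mu.$$
For $f\in H^{-1}(D)$, we let $R_\mu f\in H_\mu$ be the solution of $a_\mu(R_\mu f,\phi)=\langle f,\phi\rangle$ for all $\phi\in H_\mu$. The torsion function and the set of finiteness of $\mu$ are
$$w_\mu=R_\mu1,\qquad\O_\mu=\{w_\mu>0\}.$$
A quasi-open set $\O$ is represented by the measure $I_\O$, where $I_\O(X)=0$ if $X\setminus\O$ has zero capacity and $I_\O(X)=+\infty$ otherwise. Its resolvent is $R_\O$. We use the following standard facts (see \cite{bubu05,dmga94,dmmo87,vel15}).
\begin{itemize}
\item[(F1)] $R_\mu$ is compact and self-adjoint on $L^2(D)$. If $B^*$ is a ball containing $\overline D$ and $f\in H^{-1}(B^*)$ is nonnegative, then $0\le R_\mu f\le R_{B^*}f$.
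\item[(F2)] $H_\mu\subset H^1_0(\O_\mu)$. The function $w_\mu$ determines $R_\mu$ and the restriction of $\mu$ to $\O_\mu$, and measures with the same torsion function are identified. The resulting space $\M$ is compact for the $\gamma$-distance $\|w_\mu-w_\nu\|$. The map $\mu\mapsto R_\mu$ is continuous in the operator norm, and $\mu\mapsto|\O_\mu|$ is lower semicontinuous.
\item[(F3)] If $B\subset D$ is a ball and $w_\mu\in H^1_0(B)$, then $\mu$ is a $\gamma$-limit of measures $I_{\O_n}$ with $\O_n\subset B$ open.
\item[(F4)] If the quasi-open sets $\O_n$ increase to $\O$, every nonnegative $\phi\in H^1_0(\O)$ is the limit, in $H^1$ and q.e., of bounded functions $\phi_n\in H^1_0(\O_n)$ with $0\le\phi_n\le\phi$.
\end{itemize}
If $\theta$ is a Borel function with $\sup|\theta|<1$, then $H_{(1+\theta)\mu}=H_\mu$. By (F2), the measures $\mu$ and $(1+\theta)\mu$ then have the same set of finiteness, up to zero capacity.

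We define $J(\mu)$ by putting $R_\mu$ in place of $R_\O$ in \eqref{minpb}. By \eqref{moment}, the self-adjoint operator $K=\frac12\int(f\otimes g+g\otimes f)\,dP$ is of trace class. Diagonalizing it, we get
\begin{equation}\label{diag}
J(\mu)=\tr(KR_\mu)=\sum_j\eps_j\int_Df_jR_\mu f_j\,dx,\qquad\eps_j=\pm1,\qquad\sum_j\|f_j\|^2<+\infty.
\end{equation}
Conversely, every sum $\sum_j\int_Dg_jR_\mu f_j\,dx$ with $\sum_j\|f_j\|\|g_j\|<+\infty$ comes from a discrete law $P$, after rescaling the $g_j$. Since the trace class is the dual of the space of compact operators, our costs are exactly the continuous linear functionals of the resolvent.

By (F2), the relaxed shape problem
\begin{equation}\label{relshape}
\min\big\{J(\mu)\ :\ \mu\in\M,\ |\O_\mu|\le m\big\}
\end{equation}
has a solution.

For potentials we keep the hypotheses of \cite{bmv18}: the function $\Psi:[0,+\infty]\to[0,+\infty]$ is strictly decreasing, $s\mapsto\Psi^{-1}(s^p)$ is convex for some $p>1$, and $\V\ne\emptyset$. The measure $\mu$ is $\sigma$-finite on $\O_\mu$, because $\mu(\{w_\mu>t\})<+\infty$ for $t>0$. Let $V_\mu$ be the density of its absolutely continuous part on $\O_\mu$, extended by $+\infty$ to $D\setminus\O_\mu$. The $\gamma$-closure of $\V$ consists of the measures with $V_\mu\in\V$, and the relaxed problem
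\begin{equation}\label{relpot}
\min\big\{J(\mu)\ :\ \mu\in\M,\ V_\mu\in\V\big\}
\end{equation}
has a solution; see \cite[Section 2]{bmv18}.

\subsection{Two properties of the state equation}
Fix $\mu\in\M$ and write $w=w_\mu$. We denote by $L^2_\mu$ the space $L^2(\O_\mu,\mu)$ and by $\langle\cdot,\cdot\rangle_\mu$ its scalar product. For $\rho\in L^2_\mu$ we define $T\rho\in H_\mu$ by
\begin{equation}\label{defT}
a_\mu(T\rho,\phi)=\langle\rho,\phi\rangle_\mu\qquad\forall\phi\in H_\mu.
\end{equation}
The first lemma holds in every dimension.

\begin{lemm}\label{lT}
The operator $T$ is an injective self-adjoint contraction of $L^2_\mu$. It preserves positivity, and $|T\rho|\le\sup|\rho|$ q.e. Moreover, if $\rho,\rho'\in L^2_\mu$ are nonnegative, then
\begin{equation}\label{supp}
\langle\rho',T\rho\rangle_\mu=0\quad\Longrightarrow\quad\langle\rho',T^n\rho\rangle_\mu=0\quad\text{for all }n\ge1.
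\end{equation}
\end{lemm}

\begin{proof}
We have $\langle\rho,T\rho'\rangle_\mu=a_\mu(T\rho,T\rho')$, which gives symmetry and $\langle T\rho,T\rho\rangle_\mu\le\langle\rho,T\rho\rangle_\mu$. If $T\rho=0$ in $L^2_\mu$, the same identity gives $T\rho=0$ in $H_\mu$. Testing \eqref{defT} with $\varphi w$, $\varphi\in C^\infty_c(D)$, then shows that the finite measure $\rho w\mu$ vanishes, so $\rho=0$. Positivity and the uniform bound follow by testing with $(T\rho)^-$ and with $(\pm T\rho-\sup|\rho|)^+$.

To prove \eqref{supp}, let $N=\{T\rho=0\}\cap\O_\mu$. We claim that if $\tau\in L^2_\mu$ is nonnegative and vanishes $\mu$-a.e.\ on $N$, then so does $T\tau$. With $\xi_k=(T\tau-kT\rho)^+$ we have
$$\int_N(T\tau)^2\,d\mu\le a_\mu(\xi_k,\xi_k)=\langle\tau-k\rho,\xi_k\rangle_\mu\le\langle\tau,\xi_k\rangle_\mu.$$
The last term tends to zero as $k\to\infty$ by dominated convergence, which proves the claim. By induction, $T^n\rho$ vanishes $\mu$-a.e.\ on $N$ for all $n\ge1$. The assumption in \eqref{supp} says that $\rho'$ vanishes $\mu$-a.e.\ outside $N$, and the conclusion follows.
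\end{proof}

\emph{In the rest of this section $d\in\{2,3\}$.} Let $u=R_\mu f$ with $f\in L^2(D)$. By (F1) we have $\|u\|_{L^\infty}\le C\|f\|$. Test the equation with $\varphi\max\{-1,\min\{nu,1\}\}$, where $0\le\varphi\in C_c^\infty(\R^d)$, and let $n\to\infty$. This gives Kato's inequality
\begin{equation}\label{kato}
\Delta|u|+|f|\ge|u|\,\mu\ge0\qquad\text{in }\mathcal D'(\R^d).
\end{equation}
In particular, $\sigma=w\mu$ is a finite measure that belongs to $H^{-1}(B^*)$.

If $f\ge0$, then by \eqref{kato} $u$ is the sum of a subharmonic function and of the Newtonian potential of $f$, which is continuous. Hence the averages of $u$ on $B_r(x)$ converge at every point $x$ as $r\to0$, and the limit is upper semicontinuous. By linearity the limit exists for every $f\in L^2(D)$. We always use this representative of $R_\mu f$.

The states need not be continuous. The next lemma shows that their ratios to $w$ are nevertheless slightly better than $\frac12$-H\"older at each point of $\O_\mu$.

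\begin{lemm}\label{lholder}
Let $x_0\in D$ with $w(x_0)>0$. For $f\in L^2(D)$ set
$$u=R_\mu f,\qquad\zeta=u-\frac{u(x_0)}{w(x_0)}\,w,\qquad M(r)=\|\zeta\|_{L^\infty(B_r(x_0))}.$$
There is a constant $C_0$, independent of $f$, such that $M(r)\le C_0r^{1/2}\|f\|$ for all $r>0$. Moreover, $r^{-1/2}M(r)\to0$ as $r\to0$.
\end{lemm}

\begin{proof}
All balls are centered at $x_0$ unless otherwise indicated, and $C$ denotes dimensional constants. We have $\zeta(x_0)=0$ and $\zeta=R_\mu h$, where $h=f-u(x_0)/w(x_0)$ in $D$. Both $\|h\|$ and $\|\zeta\|_{L^\infty}$ are bounded by a multiple of $\|f\|$, with a constant independent of $f$.

Let $r\le1$ be such that $B_r\subset D$, and put $M=M(r)$ and $W=\|w\|_{L^\infty(B_r)}\ge w(x_0)$. Let $\bar\zeta$ be the harmonic function in $B_r$ with $\bar\zeta-\zeta\in H^1_0(B_r)$, so that $|\bar\zeta|\le M$. Let $p\in H^1_0(B_r)$ solve $-\Delta p=|h|+M/W$. Since $r^{2-d/2}\le r^{1/2}$,
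$$0\le p\le e:=C\big(r^{1/2}\|h\|_{L^2(B_r)}+r^2M/W\big).$$
We claim that
\begin{equation}\label{compar}
|\zeta-\bar\zeta|\le M\Big(1-\frac wW\Big)+p\qquad\text{a.e.\ in }B_r.
\end{equation}
Set
$$\chi=\frac MWw-\zeta=R_\mu\Big(\frac MW-h\Big),\qquad\xi=\bar\zeta-\zeta-M\Big(1-\frac wW\Big)-p=\chi-(M-\bar\zeta)-p.$$
The inequality $\xi\le\bar\zeta-\zeta$ gives $\xi^+\in H^1_0(B_r)$. The inequality $\xi\le\chi$ shows that the zero extension of $\xi^+$ belongs to $H_\mu$ and that $\chi\xi^+\ge0$. Using the equations of $\chi$, $\bar\zeta$ and $p$, we find
$$\int_{B_r}|\nabla\xi^+|^2dx=\int_{B_r}\Big(\frac MW-h\Big)\xi^+dx-\int_{B_r}\chi\xi^+d\mu-\int_{B_r}\Big(|h|+\frac MW\Big)\xi^+dx\le0.$$
Thus $\xi\le0$. The same argument applied to $-\zeta$ completes the proof of \eqref{compar}.

Averaging $\zeta-\bar\zeta$ on balls that shrink to $x_0$ and using \eqref{compar}, we obtain
$$|\bar\zeta(x_0)|\le M\big(1-w(x_0)/W\big)+e.$$
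Let $0<\tau\le1/4$. The interior gradient estimate gives $|\bar\zeta-\bar\zeta(x_0)|\le C\tau M$ in $B_{2\tau r}$. Denoting by $[\,\cdot\,]$ the average on $B_{2\tau r}$ and using \eqref{compar} again, we get
$$\big[\,|\zeta|\,\big]\le M\Big(C\tau+2-\frac{w(x_0)+[w]}W\Big)+2e.$$
By \eqref{kato}, the function $|\zeta|-p$ is subharmonic in $B_r$. The mean value inequality on the balls $B_{\tau r}(y)$, $y\in B_{\tau r}$, yields $M(\tau r)\le2^d\big[\,|\zeta|\,\big]+e$.

As $r\to0$ with $\tau$ fixed, we have $[w]\to w(x_0)$, and $W\to w(x_0)$ by upper semicontinuity. Therefore
$$M(\tau r)\le\big(C\tau+o(1)\big)M(r)+Cr^{1/2}\|h\|_{L^2(B_r)},$$
where the term $o(1)$ does not depend on $f$. Choose first $\tau$ and then $r_0$ so that the factor multiplying $M(r)$ is at most $\tau^{1/2}/2$ for $r\le r_0$. The function $\beta(r)=r^{-1/2}M(r)$ then satisfies
$$\beta(\tau r)\le\tfrac12\beta(r)+C\tau^{-1/2}\|h\|_{L^2(B_r)}\qquad\text{for }r\le r_0.$$
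Since $\beta(r)\le(\tau r_0)^{-1/2}\|\zeta\|_{L^\infty}$ for $r\ge\tau r_0$, iteration gives $\beta\le C_0\|f\|$. Finally $\|h\|_{L^2(B_r)}\to0$, so $\limsup_{r\to0}\beta\le\frac12\limsup_{r\to0}\beta$ and this upper limit is zero.
\end{proof}

\subsection{Necessary conditions of optimality}
The following lemma is the main step. It says that a linear cost can have a minimum under multiplicative perturbations only if it is constant under them.

\begin{lemm}\label{lflat}
Let $A\subset\O_\mu$ be a Borel set, and let $\Theta$ be the class of Borel functions $\theta$ that vanish outside $A$ and satisfy $\sup|\theta|<1$. If $J((1+\theta)\mu)\ge J(\mu)$ for all $\theta\in\Theta$, then
$$J((1+\theta)\mu)=J(\mu)\qquad\text{for all }\theta\in\Theta.$$
\end{lemm}

\begin{proof}
\emph{Step 1: expansion of the cost.} With the notation of \eqref{diag}, let $u_j=R_\mu f_j$ and $u_j^\theta=R_{(1+\theta)\mu}f_j$. Their equations give
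$$u_j^\theta=u_j-T(\theta u_j^\theta),\qquad\int_Df_ju_j^\theta\,dx=\int_Df_ju_j\,dx-\langle\theta u_j,u_j^\theta\rangle_\mu.$$
We regard $\theta$ as a multiplication operator on $L^2_\mu$. Since $T$ is a contraction and $\sum_j\langle u_j,u_j\rangle_\mu\le C\sum_j\|f_j\|^2$, we obtain the absolutely convergent expansion
\begin{equation}\label{series}
J((1+\theta)\mu)=J(\mu)+\sum_{n\ge0}(-1)^{n+1}c_n(\theta),\qquad c_n(\theta)=\sum_j\eps_j\big\langle\theta u_j,(T\theta)^nu_j\big\rangle_\mu.
\end{equation}
The term $c_n$ is homogeneous of degree $n+1$. Minimality therefore implies $c_0(\theta)=0$ and $c_1(\theta)\ge0$ for every bounded Borel function $\theta$ vanishing outside $A$.

On $\O_\mu$ define
$$z_j=u_j/w,\qquad Z=(z_j)_j\in\ell^2,\qquad q(x,y)=\sum_j\eps_jz_j(x)z_j(y).$$
The two conditions just obtained say that $q(x,x)=0$ for $\mu$-a.e.\ $x\in A$, and that the symmetric bilinear form
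$$b(\theta,\theta')=\sum_j\eps_j\big\langle\theta u_j,T(\theta'u_j)\big\rangle_\mu$$
is positive semidefinite on bounded Borel functions vanishing outside $A$. We have to prove that $c_n(\theta)=0$ for all $n\ge1$.

\emph{Step 2: localization.} By Lemma \ref{lholder} and dominated convergence in $j$,
$$\omega(x,r):=\frac1r\sum_j\|u_j-z_j(x)w\|^2_{L^\infty(B_r(x))}\longrightarrow0\qquad\text{as }r\to0,$$
for every $x\in\O_\mu$. The function $\omega(\cdot,r)$ is Borel, because $(x,c)\mapsto\|u_j-cw\|_{L^\infty(B_r(x))}$ is lower semicontinuous. Apply Egorov's theorem on the sets $A\cap\{w>1/l\}$, which have finite measure. We find increasing Borel sets $E_l\subset A$, covering $\mu$-almost all of $A$, such that on each of them $w$ is bounded away from zero, $q(x,x)=0$, and $\omega(\cdot,2^{-k})\to0$ uniformly.

The multiplication operators $\theta\one_{E_l}$ are uniformly bounded and converge strongly to $\theta$, so $c_n(\theta\one_{E_l})\to c_n(\theta)$. It is thus enough to consider functions $\theta$ that vanish outside a fixed set $E=E_l$.

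We have $\sum_j\sup_Ez_j^2<+\infty$. Moreover, $w(y)^2|Z(y)-Z(x)|^2\le r\,\omega(x,r)$ for $x,y\in E$ with $|x-y|<r$. Choosing a dyadic $r\le2|x-y|$, we find a function $\eta$, with $\eta(\delta)\to0$ as $\delta\to0$, such that
\begin{equation}\label{modulus}
|Z(x)-Z(y)|^2\le\eta(\delta)|x-y|\qquad\text{for }x,y\in E,\ |x-y|\le\delta.
\end{equation}
Since $q(x,x)=q(y,y)=0$, for the same points we have
\begin{equation}\label{qsmall}
|q(x,y)|=\frac12\Big|\sum_j\eps_j\big(z_j(x)-z_j(y)\big)^2\Big|\le\eta(\delta)|x-y|.
\end{equation}

\emph{Step 3: the second variation vanishes.} Let $G$ be the Green function of the ball $B^*$. As $d\le3$, we have $G(x,y)\le C/|x-y|$. For Borel sets $X,Y\subset E$ put
$$\Gamma(X\times Y)=\big\langle w\one_X,T(w\one_Y)\big\rangle_\mu=\int_XR_\mu(\one_Y\sigma)\,d\sigma,$$
where $\sigma=w\mu$. This expression is additive in $X$ and in $Y$, and by (F1)
$$0\le\Gamma(X\times Y)\le\iint_{X\times Y}G(x,y)\,d\sigma(x)\,d\sigma(y).$$
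The measure $G\,\sigma\otimes\sigma$ is finite, because $\sigma\in H^{-1}(B^*)$. Hence $\Gamma$ is countably additive on the algebra generated by the rectangles, and it extends to a Borel measure $\Gamma\le G\,\sigma\otimes\sigma$ on $E\times E$. Approximating the $z_j$ uniformly by simple functions, we get
$$b(\one_X,\one_Y)=\iint_{X\times Y}q\,d\Gamma.$$
If $X$ has diameter at most $\delta$, then \eqref{qsmall} and the bound on $G$ give
$$b(\one_X,\one_X)\le C\eta(\delta)\,\sigma(X)^2.$$

Now let $X,Y\subset E$ be arbitrary Borel sets, and split them into finitely many pieces $X_i$, $Y_k$ of diameter at most $\delta$. The Cauchy--Schwarz inequality for $b$ yields
$$|b(\one_X,\one_Y)|\le\sum_{i,k}b(\one_{X_i},\one_{X_i})^{1/2}\,b(\one_{Y_k},\one_{Y_k})^{1/2}\le C\eta(\delta)\,\sigma(X)\sigma(Y).$$
Letting $\delta\to0$, we see that the signed measure $q\,\Gamma$ vanishes on all rectangles. Therefore
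\begin{equation}\label{qzero}
q=0\qquad\Gamma\text{-a.e.\ on }E\times E.
\end{equation}

\emph{Step 4: the higher variations vanish.} Let $n\ge1$, and let $\theta$ vanish outside $E$ with $|\theta|\le1$. Split $E$ into finitely many nonempty Borel sets $X_i$ of diameter at most $\delta$, and choose $x_i\in X_i$. By \eqref{modulus}, the step functions $\sum_iZ(x_i)\one_{X_i}$ converge to $Z$ uniformly on $E$ as $\delta\to0$. Hence
$$c_n(\theta)=\lim_{\delta\to0}\sum_{i,k}q(x_i,x_k)\big\langle\theta w\one_{X_i},(T\theta)^n(w\one_{X_k})\big\rangle_\mu.$$
Since $T$ preserves positivity, the scalar products are bounded in absolute value by
$$t_{ik}=\big\langle w\one_{X_i},T^n(w\one_{X_k})\big\rangle_\mu,\qquad\text{and}\qquad\sum_{i,k}t_{ik}\le\langle w,w\rangle_\mu.$$
If $t_{ik}>0$, then $\Gamma(X_i\times X_k)>0$ by \eqref{supp}. By \eqref{qzero}, the function $q$ then vanishes somewhere in $X_i\times X_k$, and \eqref{modulus} gives $|q(x_i,x_k)|\le2\sup_E|Z|\,(\eta(\delta)\delta)^{1/2}$. It follows that $c_n(\theta)=0$.
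\end{proof}

\begin{lemm}\label{lerase}
Under the assumptions of Lemma \ref{lflat}, the measure $\nu=\one_{D\setminus A}\,\mu+I_{\O_\mu}$ satisfies $J(\nu)=J(\mu)$, and $\O_\nu=\O_\mu$ up to zero capacity.
\end{lemm}

\begin{proof}
We have $H_\mu\subset H_\nu\subset H^1_0(\O_\mu)$, which gives the second assertion. Moreover, $H_\mu$ is dense in $H_\nu$. Indeed, given $0\le\phi\in H_\nu$, apply (F4) with $\O_n=\{w>1/n\}$. The functions $\phi_n$ belong to $H_\mu$ since $\mu(\O_n)<+\infty$, and they tend to $\phi$ in $L^2(\nu)$ by dominated convergence.

Let $\mu_t=(1-t\one_A)\mu$ for $0\le t<1$. As $t\uparrow1$, the quantity
$$\int_Df_jR_{\mu_t}f_j\,dx=\sup_{\phi\in H_\mu}\Big\{2\int_Df_j\phi\,dx-a_{\mu_t}(\phi,\phi)\Big\}$$
increases to the same supremum with $a_\nu$ in place of $a_{\mu_t}$. By density, this limit is $\int_Df_jR_\nu f_j\,dx$. Dominated convergence in \eqref{diag} gives $J(\mu_t)\to J(\nu)$, while $J(\mu_t)=J(\mu)$ by Lemma \ref{lflat}.
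\end{proof}

\subsection{The existence theorem}
It remains to choose the set $A$.

\begin{theo}\label{main}
Let $d\in\{2,3\}$, let $D\subset\R^d$ be a bounded open set, and let $P$ satisfy \eqref{moment}.
\begin{itemize}
\item[(a)] Problem \eqref{minpb} has a solution. More precisely, for every solution $\mu$ of \eqref{relshape}, the set $\O_\mu$ solves \eqref{minpb} and $J(\O_\mu)=J(\mu)$.
\item[(b)] Problem \eqref{relpot} has a solution of the form $V\,dx+I_\O$, with $V\in\V$ and $\O$ quasi-open. One can take $V=V_\mu$ and $\O=\O_\mu$, where $\mu$ is any solution of \eqref{relpot}.
\end{itemize}
\end{theo}

\begin{proof}
(a) Let $A=\O_\mu$. The measures $(1+\theta)\mu$, $\theta\in\Theta$, have the same set of finiteness as $\mu$, so they are admissible in \eqref{relshape}. Lemma \ref{lerase} gives $J(\O_\mu)=J(\mu)$. Now $\O_\mu\in\A$, and $I_\O$ is admissible in \eqref{relshape} for every $\O\in\A$. Hence $\O_\mu$ solves \eqref{minpb}.

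(b) Let $A\subset\O_\mu$ be a Borel set of zero Lebesgue measure that carries the singular part of $\mu$ on $\O_\mu$. The perturbations $\theta\in\Theta$ do not change $V_\mu$, so they are admissible in \eqref{relpot}. The measure $\nu$ of Lemma \ref{lerase} is $V_\mu\,dx+I_{\O_\mu}$. It satisfies $V_\nu=V_\mu$ and $J(\nu)=J(\mu)$.
\end{proof}

\begin{rema}
If the optimal domain is unique up to zero capacity, then it is also the only relaxed solution, and all minimizing sequences $\gamma$-converge to it. Indeed, let $\mu$ solve \eqref{relshape}. By repeated use of Lemma \ref{lflat}, the measures $\mu_n=(3/2)^n\mu$ are solutions, and so is any limit point $\mu_\infty$. From $\int w_{\mu_n}^2\,d\mu\le C(2/3)^n$ and weak lower semicontinuity in $H^1_0(D)$ we get $\mu(\O_{\mu_\infty})=0$. By Theorem \ref{main} and uniqueness, $\O_{\mu_\infty}=\O_\mu$, and therefore $\mu=I_{\O_\mu}$.
\end{rema}

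\section{Nonexistence in dimension four and higher}\label{snon}

Given $h\in L^2(D)$ and $v\in H^1_0(D)$, we define the functions
$$h_i=x_ih-2\partial_iv\quad(i=1,\dots,d),\qquad h_*=|x|^2h-4x\cdot\nabla v-2dv,$$
which belong to $L^2(D)$, and the linear cost
$$J_{h,v}(\mu)=\int_Dh_*R_\mu h\,dx-\sum_{i=1}^d\int_Dh_iR_\mu h_i\,dx.$$
The next identity relates this cost to the quadratic tracking cost $\|R_\mu h-v\|^2$.

\begin{lemm}\label{lsquares}
For $\mu\in\M$ let $\phi=R_\mu h-v$, $\psi_i=R_\mu(\partial_i\phi)$ and $\psi=(\psi_1,\dots,\psi_d)$. Then
\begin{equation}\label{squares}
\begin{split}
J_{h,v}(\mu)+d\|v\|^2={}&(d-4)\|\phi\|^2+4\|\phi+\dive\psi\|^2\\
&+4\sum_{i<k}\|\partial_i\psi_k-\partial_k\psi_i\|^2+4\int_D|\psi|^2\,d\mu.
\end{split}
\end{equation}
If $d\ge4$, it follows that $J_{h,v}(\mu)\ge-d\|v\|^2$, with equality whenever $R_\mu h=v$. Conversely, for $d\ge4$ equality implies that $\int_D\phi\,p\,dx=0$ for every harmonic polynomial $p$.
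\end{lemm}

\begin{proof}
Let $u=R_\mu h$ and $\tilde h_i=x_ih-2\partial_iu$. Testing the equation of $u$ with $x_i\varphi$, $\varphi\in H_\mu$, shows that $R_\mu\tilde h_i=x_iu$. We have $h_i=\tilde h_i+2\partial_i\phi$. Setting $S=\sum_i\int_D\psi_i\,\partial_i\phi\,dx$ and using $2\int_Du\,x\cdot\nabla u\,dx=-d\|u\|^2$, we obtain
\[\begin{split}
\sum_i\int_Dh_iR_\mu h_i\,dx&=\sum_i\int_D\tilde h_i\,x_iu\,dx+4\int_Du\,x\cdot\nabla\phi\,dx+4S\\
&=\int_D|x|^2hu\,dx-d\|u\|^2-4\int_Du\,x\cdot\nabla v\,dx+4S.
\end{split}\]
Therefore
\begin{equation}\label{ppw}
J_{h,v}(\mu)=d\|u\|^2-2d\int_Duv\,dx-4S=d\|\phi\|^2-d\|v\|^2-4S.
\end{equation}
There are two expressions for $S$. An integration by parts gives $S=-\int_D\phi\dive\psi\,dx$. The equations of the $\psi_i$, together with $\psi\in H^1_0(D;\R^d)$, give
$$S=\sum_ia_\mu(\psi_i,\psi_i)=\|\dive\psi\|^2+\sum_{i<k}\|\partial_i\psi_k-\partial_k\psi_i\|^2+\int_D|\psi|^2\,d\mu.$$
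In \eqref{ppw} write $-4S=-8S+4S$, and use the first expression in $-8S$ and the second in $4S$. This proves \eqref{squares}.

If $R_\mu h=v$, then $\phi$ and $\psi$ vanish, and so does the right-hand side of \eqref{squares}. Suppose conversely that $d\ge4$ and that the right-hand side vanishes. Then $\phi=-\dive\psi$, and the zero extension of $\psi$ is curl free in $\R^d$. Hence $\psi=\nabla\chi$, with $\chi\in H^2_{loc}(\R^d)$ constant outside $B^*$. Subtracting this constant, we have $\phi=-\Delta\chi$ with $\chi$ compactly supported. Thus $\phi$ is orthogonal to the harmonic polynomials.
\end{proof}

By Theorem \ref{main}, when $d\le3$ only a domain can be the unique minimizer on $\M$ of a linear cost. In higher dimensions there is no restriction at all.

\begin{theo}\label{exposed}
Let $d\ge4$. For every $\mu_0\in\M$ there is a law $P$ satisfying \eqref{moment} such that $\mu_0$ is the unique minimizer of $J$ on $\M$.
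\end{theo}

\begin{proof}
Let $(e_k)_{k\ge1}$ be an orthonormal basis of $L^2(D)$, let $v_k=R_{\mu_0}e_k$, and set $J=\sum_k2^{-k}J_{e_k,v_k}$. The $v_k$ are bounded in $H^1_0(D)$, so $J$ comes from a law satisfying \eqref{moment}. By Lemma \ref{lsquares}, the measure $\mu_0$ minimizes every term of the series. Any other minimizer $\mu$ of $J$ must do the same. Taking $p=1$ in the lemma, we get
$$0=\int_D(R_\mu e_k-R_{\mu_0}e_k)\,dx=\int_De_k\,(w_\mu-w_{\mu_0})\,dx\qquad\text{for all }k.$$
Hence $w_\mu=w_{\mu_0}$, that is, $\mu=\mu_0$.
\end{proof}

In particular, part (b) of Theorem \ref{main} fails for $d\ge4$ as soon as $\V$ contains a bounded potential $V_0$. It suffices to take for $\mu_0$ the sum of $V_0\,dx$ and the surface measure of a sphere contained in $D$. For part (a) we give an example with finitely many bounded data.

\begin{theo}\label{finite}
Let $d\ge4$. For every $D$ and every $m>0$ there is a law $P$, carried by $d+3$ pairs of bounded functions, such that problem \eqref{minpb} has no solution. If $d\ge5$, then $d+1$ pairs of functions in $C^\infty_c(D)$ are enough.
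\end{theo}

\begin{proof}
After a translation, we may choose a ball $B=B_R(0)$ with $\overline B\subset D$ and $|B|\le m$. Let
$$\Sigma=\partial B_{R/2}(0),\qquad\mu_0=\mathcal H^{d-1}|_\Sigma+I_B,\qquad v=w_{\mu_0}.$$
The function $v$ is radial and Lipschitz, and it is positive in $B$. It satisfies $-\Delta v=1-v\,\mathcal H^{d-1}|_\Sigma$ in $B$. The measure $\mu_0$ is not a domain: if $v=R_\O1$, then $B\subset\O$ up to zero capacity, and we would have $-\Delta v=1$ in $B$.

Take $\zeta\in C_c^\infty(D)$ positive in $B\setminus\Sigma$ and zero elsewhere. Set $f_0=-\Delta\zeta$, $f_1=\one_{D\setminus B}$, and
$$J(\mu)=J_{1,v}(\mu)-\int_Df_0R_\mu f_0\,dx+\int_Df_1R_\mu f_1\,dx.$$
This cost involves $d+3$ pairs of bounded functions.

Each of its three terms is minimized by $\mu_0$. For the first one this is Lemma \ref{lsquares}. For the second one, $z=R_\mu f_0$ satisfies
\begin{equation}\label{zeta}
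\int_D|\nabla\zeta|^2\,dx-\int_Df_0R_\mu f_0\,dx=\int_D|\nabla(\zeta-z)|^2\,dx+\int_Dz^2\,d\mu,
\end{equation}
and the right-hand side vanishes if and only if $\int_D\zeta^2\,d\mu=0$. The third term is nonnegative and vanishes at $\mu_0$.

Let $\mu$ be any minimizer of $J$ on $\M$. It must minimize all three terms. From the third term we get $R_\mu f_1=0$, hence $\int_Df_1w_\mu\,dx=0$ and $w_\mu\in H^1_0(B)$. From the second we get $\mu(B\setminus\Sigma)=0$. Thus $\phi=w_\mu-v$ belongs to $H^1_0(B)$ and is harmonic in $B\setminus\Sigma$. From the first we get that $\phi$ is orthogonal to all harmonic polynomials.

We show that $\phi=0$. Let $Y$ be a real spherical harmonic of degree $l$, and put
$$\alpha(r)=\int_{S^{d-1}}\phi(r\xi)Y(\xi)\,d\xi.$$
This function is continuous on $(0,R]$ and vanishes at $R$. By harmonicity it is a multiple of $r^l$ on $(0,R/2]$ and a multiple of $(r/R)^{2-d-l}-(r/R)^l$ on $[R/2,R]$. Consequently it does not change sign. Orthogonality to $|x|^lY(x/|x|)$ reads $\int_0^R\alpha(r)r^{l+d-1}\,dr=0$, so $\alpha=0$. As $Y$ is arbitrary, $\phi=0$.

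We have proved that $\mu_0$ is the unique minimizer of $J$ on $\M$. By (F3), it is a $\gamma$-limit of sets in $\A$. The infimum in \eqref{minpb} is therefore $J(\mu_0)$, and it is not attained.

If $d\ge5$, take instead a nonzero $v\in C^\infty_c(B)$, $h=-\Delta v+v$, $\mu_0=dx+I_B$ and $J=J_{h,v}$. Then $R_{\mu_0}h=v$, so by (F3) and \eqref{squares} the infimum in \eqref{minpb} is $-d\|v\|^2$. An optimal set $\O$ would satisfy $R_\O h=v$, again by \eqref{squares}. This would give $-\Delta v=h$ on the open set $\{v\ne0\}$, which is false.
\end{proof}

\begin{rema}
The sign condition $g\ge0$ of \cite{bmv18} does not restore existence when $g$ is random. A pair $(f,g)$ can be replaced by the pairs $(f,2g^+)$ and $(-f,2g^-)$, each with half the probability, without changing the cost.
\end{rema}

\begin{rema}
The set $\O$ cannot be omitted in Theorem \ref{main}(b). Suppose that $\Psi(0)|D|\le1$, so that every measure is admissible in \eqref{relpot}. With $B$ as above, let $\zeta=(|x|^2-R^2)R_D1$ and $f_0=-\Delta\zeta\in L^2(D)$, and consider
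$$J(\mu)=-\int_Df_0R_\mu f_0\,dx+\int_{D\setminus B}R_\mu\one_B\,dx.$$
Both terms are minimized by $I_{D\setminus\partial B}$, for which the second one is zero. By \eqref{zeta}, a potential minimizes the first term only if it vanishes a.e., and then the second term is positive.
\end{rema}

\section{Some nonlinear costs}\label{snonlin}

Since Theorem \ref{main} covers all continuous linear functionals, it extends to concave ones. Let $\mathcal K$ be the Banach space of compact self-adjoint operators on $L^2(D)$.

\begin{theo}\label{concave}
Let $d\in\{2,3\}$ and let $F:\mathcal K\to\R$ be concave and continuous. Then $\O\mapsto F(R_\O)$ attains its minimum on $\A$.
\end{theo}

\begin{proof}
Let $\mu$ minimize $F(R_\mu)$ among the measures with $|\O_\mu|\le m$. By the Hahn--Banach theorem, there is a self-adjoint operator $K$ of trace class such that
$$F(R)\le F(R_\mu)+\tr\big(K(R-R_\mu)\big)\qquad\text{for all }R\in\mathcal K.$$
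It follows that $\mu$ solves \eqref{relshape} for the linear cost $\nu\mapsto\tr(KR_\nu)$. Theorem \ref{main} gives $\tr(KR_{\O_\mu})=\tr(KR_\mu)$, and hence $F(R_{\O_\mu})\le F(R_\mu)$.
\end{proof}

An example is the expected value of $\int_Dj(x,R_\O f)\,dx$. Here $j$ is a Carath\'eodory integrand, concave in the second variable, with $|j(x,s)|\le C(1+s^2)$, and $\|f\|^2$ has finite expectation. Another example is $-\sum_{k\le n}1/\lambda_k(\O)$, where the $\lambda_k(\O)$ are the Dirichlet eigenvalues. Any cost of the form \eqref{minpb} may be added to either one.

Risk averse criteria, such as a worst case or the sum of mean and variance, are convex rather than concave. We can treat them in every dimension when $g$ is deterministic and $f$ ranges in a finite dimensional space. The argument is modelled on Lindenstrauss's proof \cite{lin66} of Lyapunov's convexity theorem.

\begin{theo}\label{lyap}
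Let $d\ge2$ and $g,f_1,\dots,f_n\in L^2(D)$. For every $\mu\in\M$ there is a quasi-open set $\O\subset\O_\mu$ such that
$$\int_DgR_\O f_i\,dx=\int_DgR_\mu f_i\,dx,\qquad i=1,\dots,n.$$
Consequently, for every lower semicontinuous $\Phi:\R^n\to\R\cup\{+\infty\}$, the problem
$$\min\Big\{\Phi\Big(\int_DgR_\O f_1\,dx,\dots,\int_DgR_\O f_n\,dx\Big)\ :\ \O\in\A\Big\}$$
has a solution.
\end{theo}

\begin{proof}
Let $\mathcal C$ be the set of all $\nu\in\M$ such that $w_\nu\in H^1_0(\O_\mu)$ and $\int_Df_iR_\nu g\,dx=\int_Df_iR_\mu g\,dx$ for all $i$. It is nonempty and compact. Choose $\nu\in\mathcal C$ maximizing $\|R_\nu g\|$. Let $v=R_\nu g$, and let $T$ be the operator \eqref{defT} associated with $\nu$.

Suppose that $E=\{|v|>c\}$ has positive $\nu$-measure for some $c>0$. The measure $\nu$ is finite on $E$, and it has no atoms there since points have zero capacity. Hence $L^\infty(E,\nu)$ is infinite dimensional, and it contains some $\rho\ne0$ with
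$$|\rho|\le c/4,\qquad\int_Df_i\,T\rho\,dx=0\quad\text{for }i=1,\dots,n.$$
By Lemma \ref{lT}, the functions $v_\pm=v\mp T\rho$ are distinct and satisfy $|v_\pm|\ge3c/4$ q.e.\ on $E$. Set $\theta_\pm=\pm\rho/v_\pm$ on $E$ and $\theta_\pm=0$ elsewhere, so that $|\theta_\pm|\le1/3$. By \eqref{defT} we have $v_\pm=R_{(1+\theta_\pm)\nu}\,g$, and both measures $(1+\theta_\pm)\nu$ belong to $\mathcal C$. Since $v$ is the midpoint of $v_+$ and $v_-$, this contradicts the maximality of $\|v\|$.

Thus $\nu$ vanishes on the quasi-open set $\O=\{v\ne0\}$, which is contained in $\O_\mu$ up to zero capacity. Then $v\in H^1_0(\O)\subset H_\nu$, and the equation of $v$ gives $v=R_\O g$. This proves the first assertion. For the second, minimize over the measures with $|\O_\mu|\le m$ and apply the first assertion to a minimizer.
\end{proof}

For $n=1$ and $\Phi(s)=s$, Theorem \ref{lyap} reduces to the existence theorem of \cite{buve18}. For $d\ge4$, Theorem \ref{finite} shows that the weight $g$ cannot be allowed to depend on $i$, even when $\Phi$ is linear.

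\end{document}
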